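# Full Weak Support and Small-Ball Probabilities for Dependent Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dependent Dirichlet process is built from independent copies of one random term, consisting of a stick and a location at each covariate value. This article gives a necessary and sufficient condition on the law of that term for full weak support at a finite set of covariate values. The locations may lie in any Polish space, and the dependence within the term is arbitrary. The article then finds how much prior mass a small neighborhood receives. This second result concerns real locations with a joint density bounded below near the targets, compactly supported targets with densities, and sticks that are independent of the locations and have a regular joint density, as they do under every nonsingular Gaussian copula. In that setting a Lévy ball of radius $\epsilon$ has probability $\exp\{-(C+o(1))\epsilon^{-1}\log(1/\epsilon)\}$. The constant $C$ is identified through a finite scheduling problem.

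Key Words: Copula; Lévy distance; nonparametric Bayesian analysis; prior concentration; stick-breaking; weak support.

## 1 Introduction

A nonparametric prior is chosen so that the data, rather than the form of the model, determine the shape of an unknown distribution. When several related distributions are modelled, the prior must also tie them together. These aims compete, since dependence that allows information to be shared may rule out some configurations and make others very unlikely. The dependent Dirichlet process of MacEachern (1999, 2000) leaves the form of the dependence to the modeller, who then faces two questions about the distributions $F_{x_1},\ldots,F_{x_d}$ at distinct covariate values.

1. Which forms of dependence give positive probability to every weak neighborhood?

2. How much probability does a small neighborhood receive?

Theorem 3.3 of MacEachern (2000) gives a sufficient condition for the first. The joint law of the locations must be equivalent to the product of the base measures, and the sticks must fall in every small diagonal box $(\delta_L,\delta_U)^d$ with positive probability. Barrientos, Jara and Quintana (2012) give sufficient conditions in terms of copulas with positive densities, and they cover the versions in which only the locations or only the masses vary. Iturriaga, Sing Long and Jara (2024) give sufficient conditions on Polish spaces and under several topologies. Quintana, Müller, Jara and MacEachern (2022) review the area. For a single species sampling prior, Bissiri and Ongaro (2014) obtain a condition that is also necessary: the largest mass must be small with positive probability. On the second question, lower bounds for a single Dirichlet process are a familiar tool in the study of posterior contraction (Ghosal, Ghosh and van der Vaart, 2000; Nguyen, 2013).

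This paper answers the first question for every joint law of the sticks and locations. When the location spaces have no isolated points, the answer takes a simple form. For every subset of the covariate values and every choice of target points, it must be possible for a single term to have small sticks and to lie near the targets *on average, with the sticks as weights*. Sticks and locations may therefore compensate for each other's degeneracies.

The second question is answered for real locations, under regularity assumptions stated in Section 3.1. We find the exact logarithmic asymptotics of the probability that MacEachern's theorem shows to be positive, in the metric used there. The leading constant depends on the targets and on the lower tail of the copula of the sticks. It does not depend on the mass parameters or on the law of the locations.

Section 2 sets up the model. Section 3 states the results, Section 4 applies them to two families of processes, and Section 5 notes their limits. The two main proofs are in the appendices.

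## 2 Notation and motivating ideas

Fix distinct covariate values $x_1,\ldots,x_d$, and label them by $k\in D=\{1,\ldots,d\}$. The locations at $x_k$ lie in a Polish space $\Theta_k$, with a complete metric $\rho\le1$. Let $(V,\theta)=(V_k,\theta_k)_{k\in D}$ be a random element with $V_k\in[0,1]$, $P(V_k>0)>0$ and $\theta_k\in\Theta_k$. Given independent copies $(V_{ik},\theta_{ik})_{k\in D}$, $i=1,2,\ldots$, define

$$F_k=\sum_{i\ge1}p_{ik}\delta_{\theta_{ik}},\qquad p_{ik}=V_{ik}R_{ik},\qquad R_{ik}=\prod_{j<i}(1-V_{jk}).\tag{1}$$

Each $F_k$ is almost surely a probability measure. We call the $V_{ik}$ *sticks* and the index $i$ a *step*. For $A\subset D$, a subscript $A$ selects the coordinates in $A$.

The dependent Dirichlet process is the case in which $V$ is independent of $\theta$, $V_k\sim\mathrm{Beta}(1,M_k)$, and $\theta_k$ follows a base measure on $\mathcal R^p$. There we take $\Theta_k$ to be the support of the base measure. The distributions on $\Theta_k$ then form the weak closure of those that are absolutely continuous with respect to the base measure.

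**Definition 2.1** *The model has full weak support if the law of $(F_1,\ldots,F_d)$ gives positive probability to every nonempty open subset of $\prod_k\mathcal P(\Theta_k)$, where $\mathcal P(\Theta_k)$ is the set of probability measures with the weak topology.*

This is the conclusion of MacEachern's Theorem 3.3 and Corollary 3.4. A process on an infinite covariate space has full support in the product topology exactly when the definition holds for every finite set of covariate values.

Write $W$ for the Wasserstein distance of order one based on $\rho$. Since $\rho$ is bounded, $W$ induces the weak topology. To measure how well one term fits a target $Q$, define

$$e(v,z;Q)=\min\Big\{\int\rho(z,y)\,\mu(dy):\ 0\le\mu\le Q,\ \mu\text{ has total mass }v\Big\}.$$

This is the least cost of gathering mass $v$ from $Q$ at the point $z$. The minimum is attained by taking the mass nearest to $z$. It equals the integral over $(0,v)$ of the quantile function of $\rho(z,Y)$, where $Y\sim Q$. Hence $e$ is continuous in $(v,z)$, vanishes at $v=0$, and satisfies

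$$0\le e(v,z;Q)-e(v',z;Q)\le v-v'\qquad(v'\le v).\tag{2}$$

One idea underlies both main results. The $d$ distributions need not be built at the same pace. A coordinate whose stick is negligible is hardly affected by its location. A coordinate whose mass has been used up is hardly affected by either its stick or its location. At each step, then, there is a set $A$ of unfinished coordinates and a subset $J$ on which progress is made. Support depends on which pairs $(J,A)$ are available, and the prior mass depends on what each pair costs.

## 3 Theoretical Results

The first theorem reduces full support to a property of a single term.

**Theorem 3.1** *For the model (1), the following statements are equivalent.*

*(a) The model has full weak support.*

*(b) For every nonempty $A\subset D$, all finitely supported $Q_k\in\mathcal P(\Theta_k)$, $k\in A$, and every $\epsilon>0$,*

$$P\Big(\sum_{k\in A}e(V_k,\theta_k;Q_k)<\epsilon\sum_{k\in A}V_k\Big)>0.$$

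*They are implied by the next statement, and are equivalent to it when no $\Theta_k$ has an isolated point.*

*(c) For every nonempty $A\subset D$, every $\tau\in\prod_{k\in A}\Theta_k$ and every $\epsilon>0$,*

$$P\Big(\max_{k\in A}V_k<\epsilon,\ \ \sum_{k\in A}V_k\,\rho(\theta_k,\tau_k)<\epsilon\sum_{k\in A}V_k\Big)>0.$$

*If the probability in (b) is zero for some $A$, $(Q_k)$ and $\epsilon$, then $\sum_{k\in A}W(F_k,Q_k)\ge\epsilon^2/4$ almost surely.*

Proof. See Appendix A.

When sticks and locations are independent, their roles can be separated. Say that a nonempty $J\subset A$ *leads in* $A$ if, for every $\epsilon>0$,

$$P\Big(\max_{k\in A}V_k<\epsilon,\ \ \sum_{k\in A\setminus J}V_k<\epsilon\sum_{k\in J}V_k\Big)>0.\tag{3}$$

Let $S_J$ be the support of $\theta_J$.

**Corollary 3.2** *Assume that $V$ and $\theta$ are independent. The model has full weak support if, for every nonempty $A\subset D$ and every $\tau\in\prod_{k\in A}\Theta_k$, some $J$ that leads in $A$ has $\tau_J\in S_J$. The converse holds when no $\Theta_k$ has an isolated point.*

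Proof. We show that the condition is equivalent to (c). Given such a $J$, intersect the event in (3) with the independent event $\{\rho(\theta_k,\tau_k)<\epsilon,\ k\in J\}$. The intersection has positive probability and lies in the event of (c) with $2\epsilon$ in place of $\epsilon$.

Conversely, take points $(v^n,z^n)$ of the support of $(V_A,\theta_A)$ that satisfy the inequalities of (c) with $\epsilon=1/n$. Along a subsequence, $v^n/\sum_kv^n_k$ converges to a probability vector $w$. Put $J=\{k:w_k>0\}$. Then $z^n_J\to\tau_J$, so $\tau_J\in S_J$. The inequalities in (3) define an open set that contains $v^n$ for large $n$ in the subsequence, so $J$ leads in $A$. ∎

If the sticks have a positive joint density, every singleton leads. If the masses are common to all coordinates, $A$ leads in itself. These are the two cases behind the copula conditions of Barrientos, Jara and Quintana (2012). The next corollary gives the weakest possible replacement for MacEachern's condition on the sticks.

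**Corollary 3.3** *Consider a dependent Dirichlet process with $S_D=\prod_k\Theta_k$. It has full weak support if the origin belongs to the support of $V$. When no $\Theta_k$ has an isolated point, this condition is also necessary.*

Proof. The sticks are almost surely positive. If the origin is in their support, every $A$ leads in itself, and Corollary 3.2 applies. Necessity follows from (c) with $A=D$. ∎

For instance, let $V_k=1-U^{1/M_k}$ with one uniform variable $U$ and $M_1\ne M_2$. Near the origin, $V_2/V_1$ is close to $M_1/M_2$, so narrow diagonal boxes have probability zero. MacEachern's condition fails, but the condition of Corollary 3.3 holds.

### 3.1 The mass of a small ball

We now consider a dependent Dirichlet process with real locations, and write $d_L$ for the Lévy distance. The answer depends on how often the sticks are small together. We describe this with gauge functions, a device from multivariate extreme value theory (see Nolde and Wadsworth, 2022).

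**Definition 3.4** *The sticks are regular if both of the following hold.*

*(R1) $V$ has a density on $(0,1)^d$ that is at least $h_0\prod_k\{v_k(1-v_k)\}^B$, for some $h_0>0$ and $B\ge0$.*

*(R2) For each nonempty $A\subset D$, the vector $Y_A=(-\log V_k)_{k\in A}$ has a density $f_A$ such that*

$$-t^{-1}\log f_A(ty)\longrightarrow g_A(y)\qquad(t\to\infty)$$

*uniformly on compact subsets of $(0,\infty)^A$, where $g_A$ is finite and continuous.*

For $\emptyset\ne J\subset A\subset D$, define

$$\lambda(J,A)=\inf\{g_A(y):\ y_k=1\text{ for }k\in J,\ \ y_k\ge1\text{ for }k\in A\}.$$

Informally, $\epsilon^{\lambda(J,A)}$ is the chance that the sticks in $J$ have order $\epsilon$ and the other sticks in $A$ are no larger.

**Lemma 3.5** *For regular sticks and $\emptyset\ne A'\subset A$, we have $g_{A'}(y_{A'})\le g_A(y)$. Consequently $g_A(y)\ge\max_ky_k$, $\lambda(J,A)\ge1$, and $\lambda(J\cap A',A')\le\lambda(J,A)$ whenever $J\cap A'\ne\emptyset$.*

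Proof. By (R2), the event $\{Y_A\in ty+[0,1]^A\}$ has probability $\exp\{-tg_A(y)+o(t)\}$. It is contained in the corresponding event for $A'$. This gives the first claim. The others follow because the beta margins give $g_{\{k\}}(y)=y$. ∎

**Definition 3.6** *A schedule is an array of durations $s(J,A)\ge0$, $\emptyset\ne J\subset A\subset D$, in which the sets $A$ that receive a positive duration are totally ordered by inclusion. Its work on coordinate $k$ is $\sum_{(J,A):k\in J}s(J,A)$, and its cost is $\sum_{(J,A)}s(J,A)\lambda(J,A)$. For $n\in[0,\infty)^d$, $\Lambda(n)$ is the least cost of a schedule whose work on each $k$ is at least $n_k$.*

Thus $\Lambda(n)$ is the minimum of $d!$ linear programs, one for each order in which the coordinates can be finished. It is nondecreasing and homogeneous of degree one, and $\Lambda(n)\ge\max_kn_k$. Since time can always be added to $s(D,D)$,

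$$|\Lambda(n)-\Lambda(n')|\le\lambda(D,D)\max_k|n_k-n_k'|.\tag{4}$$

**Theorem 3.7** *Consider a dependent Dirichlet process with real locations and regular sticks. Let $Q_1,\ldots,Q_d$ have densities $q_1,\ldots,q_d$ that vanish outside $[-a,a]$. Assume that $\theta$ has a density bounded away from zero on a neighborhood of $[-a,a]^d$. Put*

$$c_k=\frac12\int\frac{q_k(y)}{1+q_k(y)}\,dy.$$

*Then, for every $\beta\in(0,\infty)^d$, as $\epsilon\to0$,*

$$-\log P\big(d_L(F_k,Q_k)<\beta_k\epsilon\text{ for all }k\big)\ \sim\ \Lambda\Big(\frac{c_1}{\beta_1},\ldots,\frac{c_d}{\beta_d}\Big)\,\frac1\epsilon\log\frac1\epsilon.\tag{5}$$

*In MacEachern's metric,*

$$-\log P\Big(\sum_{k=1}^dd_L(F_k,Q_k)<\epsilon\Big)\ \sim\ \frac C\epsilon\log\frac1\epsilon,\qquad C=\min_{\beta_k>0,\ \sum\beta_k=1}\Lambda\Big(\frac{c_1}{\beta_1},\ldots,\frac{c_d}{\beta_d}\Big).\tag{6}$$

Proof. See Appendix B.

The scheduling problem often has a closed form. Write $\kappa(A)=g_A(1,\ldots,1)$ and $\kappa(\emptyset)=0$.

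**Corollary 3.8** *Suppose that the sticks are regular and that, for every nonempty $A$, $g_A(y)\ge\kappa(A)$ whenever all $y_k\ge1$. Then*

$$\Lambda(n)=\int_0^\infty\kappa(\{k:n_k>u\})\,du.$$

Proof. The integral is the cost of working on all unfinished coordinates at once. For the reverse inequality, lay any feasible schedule along a time axis, with larger sets $A$ first. At a time $u<n_k$, some work on $k$ remains, so $k$ belongs to the current $A$. The current cost per unit time is therefore at least $\kappa(A)\ge\kappa(\{k:n_k>u\})$, by Lemma 3.5. ∎

## 4 Examples

### 4.1 Degenerate sticks with degenerate locations

Let $d,m\ge2$. Divide the line into $m$ intervals of equal standard normal probability. Choose one interval uniformly, and draw $\theta_1,\ldots,\theta_d$ independently from the standard normal distribution restricted to it. Independently, draw $d$ uniform variables, replace the largest by the second largest, and transform the common margin increasingly to $\mathrm{Beta}(1,M)$. This defines a dependent Dirichlet process with standard normal base measures.

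The support of $V$ consists of the vectors whose largest coordinate occurs at least twice. Hence every singleton leads in a proper subset of $D$, while $J$ leads in $D$ exactly when $|J|\ge2$. By Corollary 3.2, the support is full exactly when every $\tau\in\mathcal R^d$ has two coordinates in the closure of the same interval. By the pigeonhole principle, this happens *if and only if $m<d$*.

With $d=3$ and $m=2$, the three locations always have the same sign and the sticks have a singular law, yet the support is full. It ceases to be full if either the masses or the locations are made common to the three coordinates. With $m\ge d$, every proper subcollection has full support and the whole collection does not.

### 4.2 Gaussian sticks

Let $V_k=1-\{1-\Phi(Z_k)\}^{1/M_k}$, where $Z$ is a centered normal vector with nonsingular correlation matrix $\Gamma$.

**Corollary 4.1** *These sticks are regular, with*

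$$\lambda(J,A)=\min\{z^t\Gamma_A^{-1}z:\ z_k=1\text{ for }k\in J,\ \ z_k\ge1\text{ for }k\in A\}.$$

*If $\Gamma_A^{-1}\mathbf 1$ has nonnegative entries for every $A$, Corollary 3.8 applies with $\kappa(A)=\mathbf 1^t\Gamma_A^{-1}\mathbf 1$.*

Proof. Put $u_k=1-(1-v_k)^{M_k}$ and $z_k=\Phi^{-1}(u_k)$. The density of $V_A$ is

$$(\det\Gamma_A)^{-1/2}\exp\{-z^t(\Gamma_A^{-1}-I)z/2\}\prod_{k\in A}M_k(1-v_k)^{M_k-1}.$$

Condition (R1) follows from $z_k^2\le-2\log\min(u_k,1-u_k)$, $u_k\ge\min(1,M_k)v_k$ and $1-u_k=(1-v_k)^{M_k}$.

At $v_k=e^{-ty_k}$ we have $z_k=-\sqrt{2t}\,(\sqrt{y_k}+o(1))$, locally uniformly in $y$. Multiplying the density by $\prod_kv_k$ gives (R2), with $g_A(y)=(\sqrt y)^t\Gamma_A^{-1}\sqrt y$ and the square root taken coordinatewise.

The last claim follows from the convexity inequality $z^t\Gamma_A^{-1}z\ge\mathbf 1^t\Gamma_A^{-1}\mathbf 1+2(z-\mathbf 1)^t\Gamma_A^{-1}\mathbf 1$. ∎

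In the following illustrations the locations and targets are as in Theorem 3.7, and $c_1=\cdots=c_d=c$.

Take $x_1<\cdots<x_d$ on the line and $\Gamma_{jk}=\exp(-|x_j-x_k|/\ell)$. Each $\Gamma_A^{-1}$ is tridiagonal. Its row sums are $(1+r_-)^{-1}+(1+r_+)^{-1}-1>0$, where $r_\pm$ are the correlations with the two neighbors in $A$, taken to be zero for a missing neighbor. Hence

$$-\log P\big(\max_kd_L(F_k,Q_k)<\epsilon\big)\ \sim\ c\,\Big\{1+\sum_{k<d}\tanh\frac{x_{k+1}-x_k}{2\ell}\Big\}\frac1\epsilon\log\frac1\epsilon.$$

The quantity in braces is the magnitude of the rescaled design, in the sense of Leinster and Willerton (2013). Here it counts the effective number of independent Dirichlet processes. It is at most $1+(x_d-x_1)/(2\ell)$, whatever the number of design points.

For $d=2$ and correlation $r$, we have $\kappa(D)=2/(1+r)$. If $\beta_1\le\beta_2$, the cost in (6) is $c\{1/\beta_1+(\kappa(D)-1)/\beta_2\}$. Minimizing gives

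$$C=\frac{4c}{1+r}\quad(0\le r<1),\qquad C=c\Big(1+\sqrt{\frac{1-r}{1+r}}\Big)^2\quad(-1<r<0).$$

Under negative correlation, the optimal allocation of error between the two coordinates is unequal, even for identical targets.

The general scheduling problem cannot be avoided. Let $d=3$, $\Gamma_{12}=\Gamma_{23}=r$ and $\Gamma_{13}=0$, with $2/3<r<1/\sqrt2$. Working on all three coordinates at once costs $2+(2r-1)^2/(1-2r^2)>3$ per unit of work. Finishing coordinates 1 and 3 first costs only $\lambda(\{1,3\},D)+\lambda(\{2\},\{2\})=3$.

## 5 Conclusions

Full weak support at finitely many covariate values can be read from the law of one term of the process. Under the assumptions of Theorem 3.7, the leading order of the prior mass can be read from the targets and the lower tail of the sticks.

The results have limits. Theorem 3.1 does not address uniform approximation over a continuum of covariate values. Theorem 3.7 is restricted to real locations and to sticks with a joint density, so it excludes the single $p$ model when $d>1$.

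## 7 Appendix A

### 7.1 Proof of Theorem 3.1

**Part one. Necessity of (b).**

Suppose that the probability in (b) is zero for some $A$, $(Q_k)$ and $\epsilon$. Then, almost surely, for every $i$,

$$\sum_{k\in A}e(V_{ik},\theta_{ik};Q_k)\ge\epsilon\sum_{k\in A}V_{ik}.$$

Any coupling of $F_k$ and $Q_k$ splits $Q_k$ into submeasures of masses $p_{ik}$, the $i$th of which is carried to $\theta_{ik}$. Therefore $W(F_k,Q_k)\ge\sum_ie(p_{ik},\theta_{ik};Q_k)$.

Let $I$ be the first index for which $\sum_{i\le I}\sum_{k\in A}V_{ik}\ge\epsilon/2$. It is almost surely finite. For $i\le I$ and $k\in A$, we have $1-R_{ik}\le\sum_{j<i}V_{jk}<\epsilon/2$. By (2),

$$e(p_{ik},\theta_{ik};Q_k)\ge e(V_{ik},\theta_{ik};Q_k)-\epsilon V_{ik}/2.$$

Summing gives

$$\sum_{k\in A}W(F_k,Q_k)\ge\frac\epsilon2\sum_{i\le I}\sum_{k\in A}V_{ik}\ge\frac{\epsilon^2}4.$$

This proves the last assertion of the theorem, and shows that (a) implies (b).

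**Part two. Sufficiency of (b).**

Let $\mathcal S$ be the support of the law of $(F_1,\ldots,F_d)$. As in Sethuraman (1994), removing the first term gives $F_k=V_{1k}\delta_{\theta_{1k}}+(1-V_{1k})F_k'$, where $F'$ is a copy of $F$ independent of that term. The right side is continuous in the first term and $F'$. Hence, for $(v,z)$ in the support of $(V,\theta)$ and $G\in\mathcal S$,

$$\big(v_k\delta_{z_k}+(1-v_k)G_k\big)_{k\in D}\in\mathcal S.\tag{7}$$

Fix nonempty finite sets $\mathcal T_k\subset\Theta_k$. On the compact set $\mathcal K=[0,1]^d\times\prod_k\mathcal P(\mathcal T_k)$, define

$$\Delta(r,Q)=\inf_{G\in\mathcal S}\sum_kr_kW(G_k,Q_k).$$

This function is Lipschitz, and $\Delta(r,Q)\le\sum_kr_k$.

Fix $\gamma\in(0,1)$, and put $\varphi(r)=\int_0^r\min(1,\gamma/u)\,du$. Then $\varphi(r)=r$ for $r\le\gamma$, and

$$\varphi(r)-\varphi(r(1-v))\ge\min(r,\gamma)\,v\qquad(r,v\in[0,1]).\tag{8}$$

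Let $(r,Q)$ maximize $\Psi(r,Q)=\Delta(r,Q)-\sum_k\varphi(r_k)$ over $\mathcal K$. We claim that $A=\{k:r_k>\gamma\}$ is empty.

Suppose it is not. By (b), the support of $(V,\theta)$ contains a point $(v,z)$ such that the numbers $e_k=e(v_k,z_k;Q_k)$ satisfy $\sum_Ae_k<\gamma\sum_Av_k$. Since $r_k\le1$ on $A$ and $e_k\le v_k$ off $A$,

$$\sum_{k\in D}r_ke_k<\sum_{k\in D}\min(r_k,\gamma)v_k.\tag{9}$$

Let $\mu_k$ attain $e_k$, and write $Q_k=\mu_k+(1-v_k)Q_k'$ with $Q_k'\in\mathcal P(\mathcal T_k)$. If $v_k=1$, choose $Q'_k$ arbitrarily. Put $r_k'=r_k(1-v_k)$. Coupling the two parts separately gives

$$W\big(v_k\delta_{z_k}+(1-v_k)G_k,\,Q_k\big)\le e_k+(1-v_k)W(G_k,Q_k').$$

By (7), then (9) and (8),

$$\Delta(r,Q)\le\sum_kr_ke_k+\Delta(r',Q')<\sum_k\{\varphi(r_k)-\varphi(r_k')\}+\Delta(r',Q').$$

Thus $\Psi(r,Q)<\Psi(r',Q')$, contradicting maximality.

So all $r_k\le\gamma$ at the maximizer, and there $\Psi\le\sum_kr_k-\sum_k\varphi(r_k)=0$. It follows that, for every $Q\in\prod_k\mathcal P(\mathcal T_k)$,

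$$\Delta(\mathbf 1,Q)\le d\,\varphi(1)=d\gamma\{1+\log(1/\gamma)\}.$$

Letting $\gamma\to0$ shows that $Q$ belongs to the closed set $\mathcal S$. Finitely supported measures are dense, so (a) holds.

**Part three. The condition (c).**

Assume (c), and let the $Q_k$ be finitely supported. Choose an atom $\tau_k$ of each $Q_k$. If $V_k\le Q_k\{\tau_k\}$, then $e(V_k,\theta_k;Q_k)\le V_k\rho(\theta_k,\tau_k)$. Hence (b) follows from (c), applied with tolerance $\min(\epsilon,\min_kQ_k\{\tau_k\})$.

Conversely, assume (b) and that there are no isolated points. Given $A$, $\tau$ and $\epsilon$, take an integer $m>2/\epsilon$. Let $Q_k$ be uniform on $m$ distinct points within $\epsilon/2$ of $\tau_k$. Choose $\zeta>0$ so that, for each $k$, these points are at least $2\zeta$ apart. At most one of them is at distance less than $\zeta$ from any given point. Therefore

$$e(v,z;Q_k)\ge v\{\rho(z,\tau_k)-\epsilon/2\},\qquad e(v,z;Q_k)\ge\zeta(v-1/m).$$

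Apply (b) with tolerance $\min\{\epsilon/2,\epsilon\zeta/(2d)\}$. On the resulting event, the first bound gives $\sum_AV_k\rho(\theta_k,\tau_k)<\epsilon\sum_AV_k$. The second gives $V_k<1/m+\epsilon/2<\epsilon$ for $k\in A$. This is (c). ∎

## 8 Appendix B

### 8.1 Approximation by finitely many atoms

The constant $c_k$ comes from the theory of best Lévy approximation of Berger and Xu (2018). We include a short proof of the case needed here.

**Lemma 8.1** *Let $Q$ have a density $q$ vanishing outside $[-a,a]$, and put $c=\frac12\int q/(1+q)$. Let $N_Q(\epsilon)$ be the least number of atoms of a finitely supported $G$ with $d_L(G,Q)\le\epsilon$. Then $\epsilon N_Q(\epsilon)\to c$, and the atoms may be taken in $[-a,a]$.*

Proof. For a distribution function $G$, let $u_G(s)$ be the height at which the line $y+u=s$ meets the graph of $G$, with its jumps filled in. This function is nondecreasing and 1-Lipschitz, and $d_L(G,Q)=\sup|u_G-u_Q|$. A distribution with $n$ atoms corresponds to a function with slope 1 on $n$ intervals and slope 0 elsewhere.

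For such a $G$, put $\psi=u_G-u_Q$. Since $u_G'\in\{0,1\}$,

$$|\psi'|=\psi'+2u_Q'(1-u_Q')-2\psi'u_Q'.$$

Here $\int\psi'=0$, and the substitution $s=y+Q(y)$ gives $\int u_Q'(1-u_Q')=2c$. Also $\int\psi'u_Q'\to0$ as $\sup|\psi|\to0$. To see this, use $|\psi'|\le1$ and approximate $u_Q'$ in $L^1$ by step functions. Thus $\int|\psi'|\to4c$ as $\sup|\psi|\to0$.

The function $\psi$ has $2n+1$ monotone pieces. So $\sup|\psi|\le\epsilon$ implies $\int|\psi'|\le2\epsilon(2n+1)$, and hence $\liminf\epsilon N_Q(\epsilon)\ge c$.

For the reverse bound, construct $u_G$ from left to right, starting at height 0. Use slope 0 until $\psi=-\epsilon$ or $u_Q=1$, then slope 1 until $\psi=\epsilon$ or $u_G=1$. Repeat until $u_G=1$. Each rise but the last increases $u_G$ by at least $2\epsilon$, so there are finitely many rises, say $n$. We have $|\psi|\le\epsilon$, and at least $2n-3$ monotone pieces have variation $2\epsilon$. Hence $2\epsilon(2n-3)\le4c+o(1)$.

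Finally, moving atoms outside $[-a,a]$ to the nearer endpoint preserves the inequalities $Q(y-\epsilon)-\epsilon\le G(y)\le Q(y+\epsilon)+\epsilon$. ∎

### 8.2 Proof of Theorem 3.7

Let $E$ be the event in (5). Put

$$t=\log(1/\epsilon),\qquad n_k=c_k/\beta_k,\qquad b=1+\max_{J,A}\lambda(J,A),\qquad\bar M=\max(1,M_1,\ldots,M_d).$$

Note that $P(V_k\le u)\le\bar Mu$. In each of the first two parts, a small $\delta\in(0,1)$ is fixed and $\epsilon$ is then taken sufficiently small. Constants in $O(\cdot)$ may depend on $\delta$.

**Part one. An upper bound for $P(E)$.**

*Many atoms are needed.* There is a $\gamma>0$ such that, on $E$,

$$F_k(S)\ge1-\gamma\quad\text{implies}\quad|S|\ge(n_k-\delta)/\epsilon\tag{10}$$

for every finite set $S$ and every $k$. Indeed, replace the part of $F_k$ outside $S$ by $m=\lceil\sqrt\gamma/\epsilon\rceil$ equal atoms at its quantiles. This changes the distribution function by at most $\gamma/m\le\sqrt\gamma\,\epsilon$. Hence $|S|+m\ge N_{Q_k}((\beta_k+\sqrt\gamma)\epsilon)$, and Lemma 8.1 gives (10) for small $\gamma$.

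*The cost of one step.* For $\eta\in(0,1/2)$, let

$$\mathcal B(J,A)=\{v:\ v_k\le\epsilon^{1-\eta}\text{ for }k\in A,\ \ v_k\ge\epsilon^{1+\eta}\text{ for }k\in J\}.$$

If $V\in\mathcal B(J,A)$, then either some $V_k<\epsilon^b$, or $Y_A/t$ lies in the compact set

$$K_\eta=\{y\in[1-\eta,b]^A:\ y_k\le1+\eta\text{ for }k\in J\}.$$

By (R2),

$$P(V\in\mathcal B(J,A))\le d\bar M\epsilon^b+(bt)^d\exp\{-t\min_{K_\eta}g_A+o(t)\}.$$

As $\eta\to0$, the minimum tends to $\min_{K_0}g_A\ge\lambda(J,A)$. We can therefore fix $\eta$ so that, for all $(J,A)$ and small $\epsilon$,

$$P(V\in\mathcal B(J,A))\le\epsilon^{(1-\delta)\lambda(J,A)}.\tag{11}$$

*Every realization in $E$ produces a schedule.* Define

$$A_i=\{k:R_{ik}>\gamma/2\},\qquad J_i=\{k\in A_i:V_{ik}\ge\epsilon^{1+\eta}\}.$$

The sets $A_i$ decrease. Call step $i$ *exceptional* if $V_{ik}>\epsilon^{1-\eta}$ for some $k\in A_i$. Such a step has $p_{ik}>\gamma\epsilon^{1-\eta}/2$. Since the masses sum to $d$, there are at most $2d\epsilon^{\eta-1}/\gamma\le\delta/\epsilon$ exceptional steps.

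Put $H=4\Lambda(n)+2$ and $T=\lceil H/\epsilon\rceil$. If $k\in A_{T+1}$, then $V_{ik}\le\epsilon^{1/2}$ for at least $T/2$ of the first $T$ steps. Thus

$$P(A_{T+1}\ne\emptyset)\le d\,2^T(\bar M\epsilon^{1/2})^{T/2}\le\exp\{-\Lambda(n)t/\epsilon\}.\tag{12}$$

Now suppose that $E$ occurs and $A_{T+1}=\emptyset$. The steps with $k\notin A_i$ contribute mass at most $\gamma/2$ to $F_k$. Those with $k\in A_i\setminus J_i$ contribute at most $T\epsilon^{1+\eta}\le\gamma/2$. By (10), at least $(n_k-\delta)/\epsilon$ steps have $k\in J_i$.

Call a step *counted* if it is not exceptional and $J_i\ne\emptyset$. Giving each counted step duration $\epsilon$ produces a schedule with work at least $n_k-2\delta$ on each $k$. Adding $2\delta$ to $s(D,D)$ makes it feasible for $n$. Hence

$$\sum_{i\text{ counted}}\lambda(J_i,A_i)\ge\{\Lambda(n)-2\delta\lambda(D,D)\}/\epsilon.\tag{13}$$

Record, for each $i\le T$, the pair $(J_i,A_i)$ and whether the step is exceptional. There are at most $(2\cdot3^d)^T=e^{O(1/\epsilon)}$ possible records. A given record requires the stick vector of each counted step to lie in $\mathcal B(J_i,A_i)$, and these events are independent. Combining (11), (12) and (13),

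$$\liminf_{\epsilon\to0}\frac{-\epsilon\log P(E)}t\ge(1-\delta)\{\Lambda(n)-2\delta\lambda(D,D)\}.$$

Letting $\delta\to0$ gives one half of (5).

**Part two. A lower bound for $P(E)$.**

Take $\delta<\min_k\beta_k/10$, and put $\omega=1/\lceil1/(\delta\epsilon)\rceil\in[\delta\epsilon/2,\delta\epsilon]$.

*Discrete targets.* Start with a distribution on $[-a,a]$ that has $N_{Q_k}((\beta_k-5\delta)\epsilon)$ atoms and is within $(\beta_k-5\delta)\epsilon$ of $Q_k$. Round its atoms, and then the values of its distribution function, down to multiples of $\omega$. Each operation moves it by at most $\omega$ in $d_L$. The result is

$$G_k=\sum_{j=1}^{\nu_k}w_{jk}\delta_{z_{jk}},\qquad z_{1k}<\cdots<z_{\nu_kk},\qquad w_{jk}\ge\omega,\qquad d_L(G_k,Q_k)\le(\beta_k-3\delta)\epsilon.$$

We call $j=1,\ldots,\nu_k$ the *sites* of coordinate $k$. By Lemma 8.1,

$$n_k-o(1)\le\epsilon\nu_k\le c_k/(\beta_k-5\delta)+o(1).\tag{14}$$

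*The order of the steps.* Take an optimal schedule for $\nu=(\nu_k)$, and round its durations up to integers. List its unit steps with larger sets $A$ first. Delete $k$ from each set $J$ after its $\nu_k$th appearance, and discard steps whose set $J$ becomes empty. This leaves nonempty sets $J_1,\ldots,J_T$, in which each $k$ appears exactly $\nu_k$ times. Put $A_i=J_i\cup\cdots\cup J_T$.

If step $i$ originally had the pair $(J,A)$, then $A_i\subset A$ and $J_i=J\cap A_i$. By Lemma 3.5 and (14),

$$\sum_{i=1}^T\lambda(J_i,A_i)\le\Lambda(\nu)+O(1),\qquad\epsilon T\le1+2\sum_kn_k.\tag{15}$$

Let $T_k$ be the last step with $k\in J_i$. Then $k\in A_i$ exactly when $i\le T_k$. Call such a pair $(i,k)$ an *entry*. It is *major* if $k\in J_i$, and *minor* otherwise.

By continuity of $g_A$, choose for each $(J,A)$ a vector $y$ with $y_k=1$ on $J$, $y_k>1$ on $A\setminus J$, and $g_A(y)\le\lambda(J,A)+\delta$. Write $(y_{ik})_{k\in A_i}$ for the vector chosen for $(J_i,A_i)$. Only finitely many vectors are involved. By this and Lemma 3.5, there is an $\alpha>0$, not depending on $\epsilon$, with $1+\alpha\le y_{ik}\le b$ for every minor entry.

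*The locations.* Divide the minor entries of each coordinate $k$ into at most $m_0=\lceil T/\min_k\nu_k\rceil=O(1)$ groups, each of size at most $\nu_k$. An *allocation* $\sigma$ maps the major entries of each coordinate bijectively to its sites, and maps each group of minor entries injectively to those sites.

The number of injections of $m$ objects into $\nu_k$ sites is at least $(\nu_k!)^{m/\nu_k}\ge(\nu_k/e)^m$. So there are at least $\prod_k(\nu_k/e)^{T_k}$ allocations.

Let $\mathcal Z_\sigma$ be the event that, for every entry, $\theta_{ik}\in[z_{jk},z_{jk}+\omega)$ with $j=\sigma(i,k)$. These events are disjoint. The densities of all the vectors $\theta_A$ are at least some $h_1>0$ on the relevant cells. Since (14) bounds $\nu_k\omega$ away from zero,

$$\sum_\sigma P(\mathcal Z_\sigma)\ge h_1^T\prod_k(\nu_k\omega/e)^{T_k}\ge e^{-O(1/\epsilon)}.\tag{16}$$

*The masses.* Fix $\sigma$. The *nominal mass* of a major entry $(i,k)$ is $w_{\sigma(i,k),k}$. For $i\le T_k$, let $\bar R_{ik}$ be the total nominal mass of the major entries $(l,k)$ with $l\ge i$. Then $\omega\le\bar R_{ik}\le1$. Let $\mathcal V_\sigma$ be the event that

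$$\epsilon^{y_{ik}}\bar R_{ik}\le p_{ik}\le2\epsilon^{y_{ik}}\bar R_{ik}\quad\text{for every minor entry},\tag{17}$$

$$\frac\omega4\le\sum_{l\le j}w_{lk}-\sum_{i\le T_k:\ \sigma(i,k)\le j}p_{ik}\le\frac\omega2\quad\text{for all }k\text{ and all }j\le\nu_k.\tag{18}$$

On $\mathcal V_\sigma$, the remaining mass $R_{T_k+1,k}$ lies in $[\omega/4,\omega/2]$. On $\mathcal Z_\sigma\cap\mathcal V_\sigma$, moving the first $T_k$ atoms of $F_k$ to their points $z_{jk}$ changes $F_k$ by at most $\omega$ in $d_L$. By (18), the resulting distribution function is uniformly within $\omega/2$ of $G_k$. Hence $\mathcal Z_\sigma\cap\mathcal V_\sigma\subset E$.

Consider any real array $(p_{ik})$, indexed by the entries, that satisfies (17) and (18). The minor entries at one site have total mass at most $2m_0\epsilon^{1+\alpha}\le\omega/4$. By (18), a major entry of nominal mass $w$ therefore satisfies

$$w/4\le w-3\omega/4\le p_{ik}\le w+\omega/4\le2w.\tag{19}$$

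So the masses of each coordinate are positive and sum to less than one. They therefore arise from unique sticks in $(0,1)$.

The minor entries $(l,k)$ with $l\ge i$ have total mass at most $2T\epsilon^{1+\alpha}\bar R_{ik}\le\bar R_{ik}/2$. Together with (19) and the bound on the remaining mass, this gives $\bar R_{ik}/4\le R_{ik}\le3\bar R_{ik}$. Consequently

$$\frac{\epsilon^{y_{ik}}}3\le V_{ik}\le8\epsilon^{y_{ik}}\ \ \text{(minor)},\qquad\frac w{12\bar R_{ik}}\le V_{ik}\le\frac{8w}{\bar R_{ik}}\ \ \text{(major)},\qquad1-V_{ik}\ge\frac\omega4\ \ \text{(all entries)}.\tag{20}$$

*The probability of these masses.* Call a step *good* if each of its major entries has $w\le\epsilon/\delta$ and $\bar R_{ik}\ge\delta^2$. For each coordinate, at most $\delta/\epsilon$ major entries violate the first requirement, and at most $\delta^2/\omega\le2\delta/\epsilon$ violate the second. Thus at most $3d\delta/\epsilon$ steps are not good.

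Put $Y_{ik}=-\log V_{ik}$. At a good step, (20) gives $Y_{ik}=ty_{ik}+O(1)$ for all $k\in A_i$. By (R2), the density $f_{A_i}$ at this point is at least $\epsilon^{\lambda(J_i,A_i)+2\delta}$.

At any step, (20) gives $V_{ik}\ge\epsilon^{b+1}$ and $1-V_{ik}\ge\epsilon^2$. The bound (R1) passes to the margins of $V$ by integration. It follows that $f_{A_i}\ge\epsilon^{B'}$ there, where $B'=d(B+1)(b+3)+1$ does not depend on $\delta$.

Now change variables from $(Y_{ik})$ to

$$\xi_{ik}=-\log p_{ik}=Y_{ik}-\sum_{l<i}\log(1-e^{-Y_{lk}}).$$

This map is triangular with unit diagonal. The joint density of the $\xi_{ik}$ is therefore $\prod_if_{A_i}((Y_{ik})_{k\in A_i})$.

It remains to bound the volume of the region (17)–(18) in the variables $\xi$. This volume is $\int\prod dp_{ik}/p_{ik}$. Each minor entry contributes a factor $\log2$. Given the minor masses, the partial sums in (18) are a volume-preserving affine function of the major masses. So the major masses of coordinate $k$ range over a set of volume $(\omega/4)^{\nu_k}$. By (19) and the inequality $\prod_jw_{jk}\le\nu_k^{-\nu_k}$, the volume in $\xi$ is at least

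$$(\log2)^{dT}\prod_k\prod_{j=1}^{\nu_k}\frac\omega{8w_{jk}}\ \ge\ (\log2)^{dT}\prod_k(\nu_k\omega/8)^{\nu_k}\ \ge\ e^{-O(1/\epsilon)}.$$

Multiplying the bounds on the density and the volume, and using (15), we obtain, uniformly in $\sigma$,

$$-\log P(\mathcal V_\sigma)\le t\{\Lambda(\nu)+2\delta T+3dB'\delta/\epsilon\}+O(1/\epsilon).$$

Sticks and locations are independent, so $P(E)\ge\sum_\sigma P(\mathcal Z_\sigma)P(\mathcal V_\sigma)$. By (14), (15) and (16),

$$\limsup_{\epsilon\to0}\frac{-\epsilon\log P(E)}t\le\Lambda\Big(\Big(\frac{c_k}{\beta_k-5\delta}\Big)_{k\in D}\Big)+\delta\Big(2+4\sum_kn_k+3dB'\Big).$$

Let $\delta\to0$ and use (4). This completes the proof of (5).

**Part three. The sum of the distances.**

The minimum defining $C$ is attained, because $\Lambda$ is continuous and $\Lambda(n)\ge\max_kn_k$. The event in (6) contains the event in (5) for a minimizing $\beta$. This gives the required lower bound on its probability.

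For the upper bound, fix a positive integer $m$. The event in (6) is covered by the finitely many events in (5) for which each $\beta_k$ is a positive multiple of $1/m$ and $\sum_k\beta_k\le1+d/m$. By homogeneity of $\Lambda$, each of these has a constant of at least $C/(1+d/m)$. Apply a union bound, let $\epsilon\to0$, and then let $m\to\infty$. This proves (6). ∎
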